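# A Sequential Quadratically Constrained Quadratic Programming Method for Convex Programs That Need Not Have Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We propose a Sequential Quadratically Constrained Quadratic Programming (SQCQP) method for smooth convex programs that may have no Lagrange multiplier. An iteration solves convex subproblems along a decreasing chain of subspaces and evaluates each Hessian at most twice. If the Hessians are locally Lipschitz and the solution set is nonempty and bounded, the iterates approach this set from any starting point. They converge Q-quadratically if, in addition, the data have locally Lipschitz third derivatives and the ordinary SQCQP subproblem at a solution has zero as its only minimizer. No weaker condition on the values and first two derivatives at a point can guarantee that it is the unique solution. The result extends to nonisolated solutions under a tangency condition, and the assumption on third derivatives can be dropped under quadratic growth.

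## 1 Introduction

This paper develops a *Sequential Quadratically Constrained Quadratic Programming* (SQCQP) method for degenerate smooth convex programs. Methods of this type replace the objective and the constraints by second-order Taylor models, which leads to second-order cone subproblems. Fukushima, Luo and Tseng [11] proved local quadratic convergence of such a method when the Slater condition holds, the Hessians are Lipschitz near the solution, and the Hessian of the Lagrangian is positive definite for every multiplier. They asked whether the Slater condition and the second-order assumptions can be relaxed.

We answer this question for a modified method, treating in turn the solvability of the subproblems, global convergence, and the rate of convergence. One consequence of the assumptions in [11] is that the subproblem formed at the solution has zero as its only minimizer. We show that this property by itself yields Q-quadratic convergence from every starting point when the data have locally Lipschitz third derivatives, although the method never evaluates them. The property implies neither the existence of multipliers nor quadratic growth. Indeed, in $n$ variables it allows the optimality residual to be as small as the $2^n$th power of the distance to the solution. Theorem 4.1 also covers nonisolated solutions, under a tangency condition and with bounded iterates. Under quadratic growth it needs only Lipschitz Hessians, so it applies to every problem covered by the quadratic convergence theorem of [11].

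Several related results are known. Solodov [18] used a slack variable to dispense with the Slater point that the method of [11] takes as input. For possibly nonconvex problems, Anitescu [2] obtained order $3/2$ under the Mangasarian-Fromovitz condition and quadratic growth. Fernández and Solodov [9] obtained order 2 under linear independence, strict complementarity and second-order sufficiency. Global rates for regularized Taylor models of the constraints are given in [7, 15]. Stabilized SQP needs no constraint qualification [10], and Wu, Wang and Hu [23] recently gave a variant with primal Q-quadratic convergence, but for inequality constraints these results assume a multiplier satisfying second-order sufficiency. Newton methods based on error bounds [13] permit nonisolated solutions, but the optimality system must be solvable. For problems without multipliers, Lu, Su and Tan [14] obtain linear convergence when the objective is smooth and strongly convex and one can project onto a reduced constraint set. The $p$-factor methods [20] treat singular optimality systems under higher-order regularity conditions. We know of no earlier superlinear convergence result under our hypotheses.

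Our construction borrows several ideas. The chain of subspaces is a second-order version of the reduction procedures of Abrams and Kerzner [1] and Borwein and Wolkowicz [3]. For quadratic data, it corresponds to the degree of singularity of Wang and Pang [21]. Thresholds are used to identify index sets and ranks in [8, 12, 22]. The globalization combines the watchdog idea [5] with a slowly varying penalty as in [4, 19]. The new ingredient is the way convexity is used to locate each subspace of the chain with second-order accuracy, from one additional evaluation of the Hessians involved (Lemma 4.3).

In what follows, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $P_T$ is the orthogonal projector onto a subspace $T$, and $\operatorname{dist}(x,X)$ is the distance from $x$ to a set $X$.

## 2 Algorithm Description

The problem to be solved is

$$\text{minimize } f(x)\quad\text{subject to } c_i(x)\le 0,\quad i=1,\dots,m, \tag{2.1}$$

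where $f,c_1,\dots,c_m$ are convex and twice continuously differentiable on $\Re^n$. Let $S$ be its solution set and $f^*$ its optimal value. Let $V^*$ be the possibly empty set of Lagrange multiplier vectors, which is the same at all solutions [17, §28]. We write $g_0,G_0$ for the gradient and Hessian of $f$, and $g_i,G_i$ for those of $c_i$. The following is assumed throughout.

**Assumption 1**

(a) *$S$ is nonempty.*

(b) *Either $G_0,\dots,G_m$ are locally Lipschitz continuous, or the Slater condition holds.*

Define

$$q_0(x,d):=g_0(x)^Td+\tfrac12d^TG_0(x)d,\qquad q_i(x,d):=c_i(x)+g_i(x)^Td+\tfrac12d^TG_i(x)d\quad(i\ge1).$$

The ordinary SQCQP subproblem at $x$ is

$$\text{minimize } q_0(x,d)\quad\text{subject to } q_i(x,d)\le0,\quad i=1,\dots,m. \tag{2.2}$$

Without a constraint qualification, (2.2) can give a poor step even when it is solvable (see Example 4.2). To find a replacement, we examine the structure of (2.1) at a feasible point $x^*$. Put

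$$c_0:=f-f(x^*),\quad g_i^*:=g_i(x^*),\quad G_i^*:=G_i(x^*),\quad L:=\{x\mid c_i(x)\le0,\ i=0,\dots,m\}.$$

Thus $L=S$ when $x^*$ is optimal. Start from $T_0:=\Re^n$ and $A_0:=\{i\ge0\mid c_i(x^*)=0\}$. For $j\ge1$, let $I_j$ consist of those $i\in A_{j-1}$ for which some $\lambda\ge0$ with $\lambda_i=1$ satisfies $\sum_{h\in A_{j-1}}\lambda_hg_h^*\perp T_{j-1}$. Set

$$T_j:=\{u\in T_{j-1}\mid (g_i^*)^Tu=0,\ G_i^*u=0,\ i\in I_j\},\qquad A_j:=A_{j-1}\setminus I_j. \tag{2.3}$$

Let $s\ge0$ be the first integer with $I_{s+1}=\emptyset$, and let $E:=I_1\cup\dots\cup I_s$.

For $j=1,\dots,s+1$, there are vectors $\lambda^j$ and $u^j\in T_{j-1}$ such that

$$\lambda_i^j\ge1\quad(i\in I_j),\qquad \sum_{i\in I_j}\lambda_i^jg_i^*\perp T_{j-1}, \tag{2.4}$$

$$(g_i^*)^Tu^j=0\quad(i\in I_j),\qquad (g_i^*)^Tu^j\le-2\quad(i\in A_j). \tag{2.5}$$

Indeed, every $\lambda$ in the definition of $I_j$ vanishes outside $I_j$, and adding one such vector for each $i\in I_j$ gives (2.4). For each $i\in A_j$, Farkas' lemma gives a $u\in T_{j-1}$ with $(g_i^*)^Tu<0$ and $(g_h^*)^Tu\le0$ for all $h\in A_{j-1}$. A multiple of the sum of these vectors satisfies (2.5), the equalities being forced by (2.4).

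**Lemma 2.1** *Let $\bar x\in L$, $1\le j\le s$ and $i\in I_j$. Then $\bar x-x^*\in T_j$, $c_i(\bar x)=0$, $g_i(\bar x)=g_i^*$, and $G_i(\bar x)u=0$ for all $u\in T_j$. In particular, if $0\in E$, then $x^*\in S$.*

**Proof.** Assume inductively that $\bar x-x^*\in T_{j-1}$. For $y$ on the segment $[x^*,\bar x]$ and $i\in I_j$, convexity gives

$$0\ge c_i(y)\ge(g_i^*)^T(y-x^*).$$

By (2.4), a positive combination of the right-hand sides vanishes, so equality holds throughout. Hence the nonnegative convex function $\phi(y):=c_i(y)-(g_i^*)^T(y-x^*)$ vanishes on the segment, and so does its gradient. Thus $g_i$ is constant there, which gives $G_i^*(\bar x-x^*)=0$. It follows that $\bar x-x^*\in T_j$.

For $u\in T_j$ we have $\phi(x^*+tu)=o(t^2)$. If $y=(1-\theta)x^*+\theta\bar x$ with $0\le\theta<1$, then

$$0\le\phi(y+(1-\theta)tu)\le(1-\theta)\phi(x^*+tu)=o(t^2).$$

Hence $u^TG_i(y)u=0$, and so $G_i(y)u=0$. Letting $\theta\to1$ gives $G_i(\bar x)u=0$.

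Finally, if $0\in E$, then $f$ is constant on $L$, so $x^*$ is optimal. □

Our step imitates (2.3) at the current point $x$, with a threshold $\tau>0$ in place of exact tests. Define

$$W_I(y):=\sum_{i\in I}\big(g_i(y)g_i(y)^T+G_i(y)\big).$$

For a subspace $U$, let $N(U,I,y)\subseteq U$ be the span of the eigenvectors of $P_UW_I(y)P_U$ whose eigenvalues exceed $\tau$.

**Procedure Sweep$(x,\tau)$**

**S0:** Set $d:=0$, $U:=\Re^n$ and $A:=\{0\}\cup\{i\ge1\mid c_i(x)\ge-\tau\}$. Mark $0,\dots,m$ as unused.

**S1:** Let $I$ be the set of $i\in A$ for which the following system in $\lambda$ is solvable:

$$\lambda_i=1,\qquad 0\le\lambda_h\le1/\tau\quad(h\in A),\qquad \Big\|P_U\sum_{h\in A}\lambda_hg_h(x)\Big\|\le\tau. \tag{2.6}$$

If $I=\emptyset$, go to S4.

**S2:** Let $(\lambda_i)_{i\in I}$ be the vector of least norm with all $\lambda_i\ge1$ and $\|P_U\sum_{i\in I}\lambda_ig_i(x)\|\le\tau$. Starting from $J=\emptyset$, scan $I\setminus\{0\}$ in increasing order, and add $i$ to $J$ if $P_Ug_i(x)$ is farther than $\tau$ from the span of $\{P_Ug_h(x)\}_{h\in J}$. Replace $d$ by a solution $d'$ of

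$$\begin{array}{ll}\text{minimize}&\sum_{i\in I\setminus J}\lambda_iq_i(x,d')\\ \text{subject to}&q_i(x,d')\le0\quad(i\in J),\qquad d'\in d+N(U,I,x).\end{array} \tag{2.7}$$

**S3:** Replace $U$ by $U\cap N(U,I,x+d)^\perp$ and $A$ by $A\setminus I$. Mark the indices in $I$ as used and go to S1.

**S4:** If the index 0 is unused, report failure. Otherwise return the point nearest to $d$ in the set $\{d'\in d+U\mid q_i(x,d')\le0\text{ for all unused }i\}$.

The procedure also reports failure if one of its minimization problems has no solution. We call a pass through S1–S3 a *stage*. There are at most $m+1$ stages, and all the optimization problems above can be written as second-order cone programs. Note that S3 evaluates $W_I$ at the corrected point $x+d$. Since no index is used twice, each Hessian is evaluated at no more than two points.

The following lemma shows that the subproblems (2.7) are well posed, however degenerate (2.1) may be. Constants in $O(\cdot)$ depend only on the problem and on $x^*$.

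**Lemma 2.2** *Let $x^*$ be feasible and let $G_0,\dots,G_m$ be Lipschitz near $x^*$. There is a $\rho\in(0,1)$ such that, whenever*

$$\bar x\in L,\qquad\|\bar x-x^*\|\le\rho,\qquad0<\tau\le\rho,\qquad\varepsilon:=\|x-\bar x\|\le\rho\tau, \tag{2.8}$$

*Sweep$(x,\tau)$ reaches S4 after exactly $s$ stages. Stage $j$ selects $I=I_j$, and its subproblem has a unique solution $d^j$ and a unique multiplier vector. Let $U_j$ be the subspace $U$ after stage $j$, let $d^0:=0$ and $U_0:=\Re^n$, and put*

$$e^j:=x+d^j-\bar x,\qquad a_j:=\operatorname{dist}(e^j,T_j),\qquad b_j:=\|P_{U_j}-P_{T_j}\|.$$

*Then $a_0=b_0=0$, and for $j=1,\dots,s$:*

(a) $\|e^j\|+b_j=O(\varepsilon)$.

(b) $a_j=O(a_{j-1}+b_{j-1}+\varepsilon^2)$.

(c) *If $T_j=\{u\in T_{j-1}\mid(g_i^*)^Tu=0,\ i\in I_j\}$, then $a_j=O(a_{j-1}+\varepsilon^2)$.*

**Proof.** We decrease $\rho$ finitely many times without further mention. By (2.8), any given $O(\varepsilon)$ term may then be assumed smaller than $\tau$. Lemma 2.1 gives $c_i(x)=O(\varepsilon)$ and $g_i(x)=g_i^*+O(\varepsilon)$ for $i\in E$. In particular, $E\subseteq A\subseteq A_0$ in S0.

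Let $j\le s+1$, and suppose that the assertions hold for the first $j-1$ stages. Then $I_j\subseteq A\subseteq A_{j-1}$. Write $P:=P_{T_{j-1}}$ and $Q:=P_{U_{j-1}}$, so that $\|Q-P\|=b_{j-1}=O(\varepsilon)$.

*The set $I$.* If $i\in I_j$, then $\lambda^j/\lambda_i^j$, extended by zeros, solves (2.6). Suppose that (2.6) has a solution for some $i\in A\setminus I_j$. By (2.5), $g_h(x)^TQu^j$ is $O(\varepsilon)$ for $h\in I_j$ and is at most $-1$ for $h\in A_j$. Therefore

$$-\tau\|u^j\|\le(u^j)^TQ\sum_{h\in A}\lambda_hg_h(x)\le-1+O(\varepsilon/\tau),$$

which is impossible for small $\rho$. Hence $I=I_j$. For $j=s+1$, this sends the procedure to S4. From now on let $j\le s$.

*The set $J$ and the weights.* We have $Qg_i(x)=Pg_i^*+O(\varepsilon)$ for $i\in I$. The distance from a vector to the span of a linearly independent family is locally Lipschitz in all the vectors involved. By induction along the scan, S2 therefore makes the same decisions as an exact independence test on the vectors $Pg_i^*$. If $0\in I$, then $Pg_0^*$ is a combination of the others by (2.4). Thus $\{Pg_i^*\}_{i\in J}$ is a basis of the span of $\{Pg_i^*\}_{i\in I}$.

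The vector $\lambda^j$ is admissible in S2, so $\lambda$ exists and $\|\lambda\|\le\|\lambda^j\|$. Also $P\sum_{i\in I}\lambda_ig_i^*=O(\tau)$. Changing the components in $J$ by $O(\tau)$, we obtain a bounded vector $\bar w$ with

$$\bar w_i\ge\tfrac12\quad(i\in I),\qquad\bar w_i=\lambda_i\quad(i\in I\setminus J),\qquad P\sum_{i\in I}\bar w_ig_i^*=0. \tag{2.9}$$

*The subspaces.* Let $N_j:=T_{j-1}\cap T_j^\perp$. By (2.3), $W_I(x^*)$ is positive definite on $N_j$. By Lemma 2.1 and continuity, $PW_I(\bar x)P$ therefore has range $N_j$, and its nonzero eigenvalues are at least $2\kappa$ for a constant $\kappa>0$. If $y=\bar x+O(\varepsilon)$, then $M(y):=QW_I(y)Q$ differs from this matrix by $O(\varepsilon)$. So $M(y)$ has $\dim N_j$ eigenvalues that are at least $\kappa>\tau$, and its other eigenvalues are smaller than $\tau$. The perturbation bound for spectral projectors across an eigenvalue gap [6] gives

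$$\|P_{N(U_{j-1},I,y)}-P_{N_j}\|=O(\varepsilon). \tag{2.10}$$

*The subproblem.* Put $N:=N(U_{j-1},I,x)$, $\bar d:=d^{j-1}-P_Ne^{j-1}$ and $\bar e:=x+\bar d-\bar x$. By (2.10), $\bar e=e^{j-1}-P_{N_j}e^{j-1}+O(\varepsilon^2)$, so

$$\|\bar e\|=O(\varepsilon),\qquad\operatorname{dist}(\bar e,T_j)\le a_{j-1}+O(\varepsilon^2). \tag{2.11}$$

Abbreviate $q_i(x,\cdot)$ to $q_i$. Taylor's theorem, Lemma 2.1 and (2.11) yield

$$\begin{aligned}\nabla q_i(\bar d)&=g_i^*+G_i(\bar x)\bar e+O(\varepsilon^2)=g_i^*+O(a_{j-1}+\varepsilon^2),&&i\in I,\\ q_i(\bar d)&=(g_i^*)^T\bar e+O(\varepsilon^2)=O(a_{j-1}+\varepsilon^2),&&i\in J.\end{aligned} \tag{2.12}$$

Let the columns of $Z_*$ be an orthonormal basis of $N_j$ (an empty one if $N_j=\{0\}$). The columns of $Z:=P_NZ_*=Z_*+O(\varepsilon)$ then form a basis of $N$. Keeping $w_i=\lambda_i$ for $i\in I\setminus J$, define

$$\Phi(p,w_J):=\Big(Z^T\sum_{i\in I}w_i\nabla q_i(\bar d+Zp),\ \big(q_i(\bar d+Zp)\big)_{i\in J}\Big).$$

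Since $Z^T=Z^TQ$, (2.9) and (2.12) imply $\Phi(0,\bar w_J)=O(a_{j-1}+b_{j-1}+\varepsilon^2)$. The Jacobian of $\Phi$ at this point differs by $O(\rho)$ from

$$\begin{pmatrix}Z_*^T\big(\sum_{i\in I}\bar w_iG_i^*\big)Z_*&Z_*^T\Gamma\\ \Gamma^TZ_*&0\end{pmatrix},$$

where $\Gamma$ has the columns $g_i^*$, $i\in J$.

This matrix is nonsingular. Suppose that it annihilates $(p,\eta)$, and let $u:=Z_*p$. Then $\Gamma^Tu=0$ and $\sum_i\bar w_iu^TG_i^*u=0$. The basis property of $J$ and the positivity of $\bar w$ give $u\in T_j$, so $u=0$. Since $Pg_i^*\in N_j$ for $i\in I$, the matrix $Z_*^T\Gamma$ has full column rank, and so $\eta=0$. The inverse is uniformly bounded, because $\bar w$ ranges over a compact set of positive vectors.

The map $\Phi$ is quadratic with bounded coefficients. The Newton-Kantorovich theorem [16, §12.6] says that, if $C$ bounds both the inverse Jacobian at a point and the Lipschitz constant of the Jacobian, and if the residual there has norm $r\le1/(2C^3)$, then there is a zero within distance $2Cr$. Hence $\Phi$ has a zero with

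$$\|p\|+\|w-\bar w\|=O(a_{j-1}+b_{j-1}+\varepsilon^2)=O(\varepsilon). \tag{2.13}$$

At this zero, $w>0$ and the Jacobian is still nonsingular. Thus $d^j:=\bar d+Zp$ and $w_J$ satisfy the KKT conditions of the convex problem (2.7).

Any other solution $d^j+Zp'$ also minimizes $\sum_{i\in I}w_iq_i$ on $\bar d+N$ and makes the constraints in $J$ active. The first property gives $G_i(x)Zp'=0$ for $i\in I$, and the second then gives $\nabla q_i(d^j)^TZp'=0$ for $i\in J$. So $(p',0)$ lies in the kernel of the Jacobian, and $p'=0$. Nonsingularity also gives uniqueness of the multiplier.

Since $e^j=\bar e+Zp$, (2.11) and (2.13) prove (b) and $\|e^j\|=O(\varepsilon)$. Applying (2.10) with $y=x+d^j$ gives $b_j=O(\varepsilon)$, which completes (a).

In case (c) we have $|J|=\dim N_j$, so $\Gamma^TZ_*$ is square and nonsingular. The equations $0=q_i(\bar d)+\nabla q_i(\bar d)^TZp+O(\varepsilon\|p\|)$, $i\in J$, together with (2.12), give $\|p\|=O(a_{j-1}+\varepsilon^2)$. With (2.11), this proves (c). □

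Far from a solution a sweep may fail, so we keep a safeguard sequence $\{z^\ell\}$. It uses the $\ell_1$ penalty function and its linearization,

$$F_r(z):=f(z)+r\sum_{i=1}^m[c_i(z)]_+,\qquad\bar F_r(z,p):=f(z)+g_0(z)^Tp+r\sum_{i=1}^m[c_i(z)+g_i(z)^Tp]_+,$$

where $[t]_+:=\max\{t,0\}$. The complete method is as follows.

**Staged SQCQP Method**

**Step 0:** Choose $x^1=z^1\in\Re^n$ and $\delta>0$. Define $\delta_\ell:=\delta/\log(\ell+1)$ for all $\ell\ge1$. Set $\tau^1:=\delta_1$ and $k:=\ell:=1$.

**Step 1:** Call Sweep$(x^k,\tau^k)$. If it returns a vector $d$ with

$$\|d\|\le(\tau^k)^2,\qquad c_i(x^k+d)\le\tau^k,\quad i=1,\dots,m, \tag{2.14}$$

set $x^{k+1}:=x^k+d$ and $\tau^{k+1}:=\tau^k/2$, increase $k$ by 1, and repeat Step 1. Otherwise go to Step 2.

**Step 2:** Put $r:=\sqrt\ell$. Let $\beta_\ell$ be the largest $\beta\in\{1,\frac12,\frac14,\dots\}$ for which the minimizer $p$ of $\bar F_r(z^\ell,p)+\frac r{2\beta}\|p\|^2$ satisfies

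$$F_r(z^\ell+p)\le\bar F_r(z^\ell,p)+\frac r{2\beta}\|p\|^2. \tag{2.15}$$

With this $p$, set $x^{k+1}:=z^{\ell+1}:=z^\ell+p$ and $\tau^{k+1}:=\delta_{\ell+1}$. Increase $k$ and $\ell$ by 1 and go to Step 1.

By (2.14), every iterate lies within $\frac43\delta_\ell^2$ of the current safeguard point $z^\ell$.

## 3 Global Convergence

We first study the safeguard sequence, and then the case in which it is eventually no longer used. Optimality will be measured by the residual

$$R(x):=\max\{0,\ f(x)-f^*,\ c_1(x),\dots,c_m(x)\}.$$

**Lemma 3.1** *Step 2 is well defined, and $\beta_\ell$ is bounded away from zero when $z^\ell$ ranges over a bounded set. With $\Delta_\ell:=F_{\sqrt\ell}(z^{\ell+1})-f^*$, we have*

$$\|z^{\ell+1}-y\|^2\le\|z^\ell-y\|^2-\frac{2\beta_\ell}{\sqrt\ell}\Delta_\ell\qquad\forall y\in S. \tag{3.1}$$

**Proof.** Since $r\ge1\ge\beta$, the optimality condition for $p$ gives $\|p\|\le\sum_{i=0}^m\|g_i(z^\ell)\|$. So if $z^\ell$ lies in a bounded set, all trial points lie in a fixed ball. Let $\Lambda>0$ be a Lipschitz constant of $g_0,\dots,g_m$ on this ball. Then

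$$F_r(z^\ell+p)-\bar F_r(z^\ell,p)\le\tfrac12r(m+1)\Lambda\|p\|^2,$$

and (2.15) holds whenever $\beta\le1/((m+1)\Lambda)$.

The function minimized in Step 2 is strongly convex with modulus $r/\beta_\ell$. Comparing its values at $p$ and at $y-z^\ell$, and using (2.15), we obtain

$$F_r(z^{\ell+1})+\frac r{2\beta_\ell}\|z^{\ell+1}-y\|^2\le\bar F_r(z^\ell,y-z^\ell)+\frac r{2\beta_\ell}\|z^\ell-y\|^2.$$

By convexity, $\bar F_r(z^\ell,y-z^\ell)\le F_r(y)=f^*$. This proves (3.1). □

**Lemma 3.2** *Suppose that Step 2 is executed infinitely often.*

(a) *If $\{z^\ell\}$ is bounded, then $\operatorname{dist}(z^\ell,S)\to0$, and $R(z^\ell)=O(\ell^{-1/2})$ along a subsequence.*

(b) *If $S$ is bounded, then so is $\{z^\ell\}$.*

(c) *If $V^*\ne\emptyset$, then $\{z^\ell\}$ converges to a point of $S$.*

**Proof.** The open sets $\{x\mid F_r(x)>f^*+1/r\}$ increase with $r$ and cover $\Re^n\setminus S$. Hence, for each compact set $X$ disjoint from $S$, there is an $\eta>0$ such that

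$$F_r\ge f^*+\eta\ \text{ on }X\text{ for all large }r. \tag{3.2}$$

(a) Let $\beta_\ell\ge\hat\beta>0$ and fix $\xi>0$. By (3.1) and (3.2), there is an $\eta>0$ such that, for all large $\ell$, either $\operatorname{dist}(z^{\ell+1},S)<\xi$ or

$$\operatorname{dist}(z^{\ell+1},S)^2\le\operatorname{dist}(z^\ell,S)^2-2\hat\beta\eta/\sqrt\ell.$$

The second alternative cannot hold for all large $\ell$. Once the distance is below $\xi$, both alternatives keep it there. Thus $\operatorname{dist}(z^\ell,S)\to0$.

Since $\sum1/\ell=\infty$, (3.1) also implies $\Delta_\ell\le\ell^{-1/2}$ for infinitely many $\ell$. For these $\ell$ we have $f(z^{\ell+1})-f^*\le\ell^{-1/2}$. As $f$ is bounded on the sequence, we also have $\sum_{i\ge1}[c_i(z^{\ell+1})]_+=O(\ell^{-1/2})$.

(b) Apply (3.2) to $X=\{x\mid\operatorname{dist}(x,S)=1\}$. Since $F_r$ is convex and equals $f^*$ on $S$, it follows that, for large $r$, $F_r(x)\ge f^*$ whenever $\operatorname{dist}(x,S)\ge1$. Then (3.1) gives $\operatorname{dist}(z^{\ell+1},S)\le\max\{1,\operatorname{dist}(z^\ell,S)\}$ for all large $\ell$.

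(c) If $v\in V^*$ and $r\ge\max_iv_i$, then $F_r\ge f+\sum_iv_ic_i\ge f^*$. By (3.1), $\|z^\ell-y\|$ is eventually nonincreasing for every $y\in S$. The sequence is therefore bounded, has an accumulation point in $S$ by (a), and converges to that point. □

In the absence of multipliers, the optimality of a limit point cannot be read off from KKT conditions. The next lemma shows that accepted sweeps certify it instead.

**Lemma 3.3** *If Step 2 is executed only finitely often, then $\{x^k\}$ converges to a point $x^*\in S$, and $\|x^k-x^*\|\le\frac43(\tau^k)^2$ for all large $k$.*

**Proof.** Eventually (2.14) holds and $\tau^k$ is halved at every iteration. This gives convergence to a feasible point $x^*$, together with the stated bound.

Suppose first that the Hessians are locally Lipschitz. For large $k$, Lemma 2.2 applies to Sweep$(x^k,\tau^k)$ with $\bar x=x^*$, so the used indices are exactly those in $E$. Since the sweep does not fail, $0\in E$. By Lemma 2.1, $x^*\in S$.

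Suppose instead that the Slater condition holds. A successful sweep has at least one stage, so (2.6) is solvable for some $i$ with $U=\Re^n$. Normalizing these solutions and passing to a limit gives a nonzero $\lambda\ge0$ with $\sum_{i\in A_0}\lambda_ig_i^*=0$. Hence the convex function $\sum_{i\in A_0}\lambda_ic_i$ is nonnegative everywhere. Evaluating it at a Slater point shows that $\lambda_0>0$. Therefore $f\ge f(x^*)$ on the feasible set. □

**Theorem 3.1** *Let Assumption 1 hold, and let $\{x^k\}$ be generated by the staged SQCQP method. If $\{x^k\}$ is bounded, then $\operatorname{dist}(x^k,S)\to0$. The sequence is bounded if $S$ is bounded, and it converges to a point of $S$ if $V^*\ne\emptyset$.*

**Proof.** If Step 2 is executed finitely often, apply Lemma 3.3. Otherwise the distance from $x^k$ to the current safeguard point is at most $\frac43\delta_\ell^2\to0$, and Lemma 3.2 gives all the assertions. □

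## 4 Local Quadratic Rate of Convergence

For $x^*\in S$, let

$$D(x^*):=\{d\mid q_i(x^*,d)\le0,\ i=0,\dots,m\},$$

and let $K(x^*)$ be the tangent cone to $S$ at $x^*$, that is, the closure of the cone generated by $S-x^*$. Our second-order condition is

$$D(x^*)\subseteq K(x^*)\qquad\forall x^*\in S. \tag{4.1}$$

When $S=\{x^*\}$, it says precisely that $d=0$ is the only solution of (2.2) at $x^*$. We shall also consider quadratic growth, meaning that for each $x^*\in S$ there is a $\sigma>0$ such that

$$R(x)\ge\sigma\operatorname{dist}(x,S)^2\quad\text{for all }x\text{ near }x^*. \tag{4.2}$$

Quadratic growth implies (4.1). Indeed, if $d\in D(x^*)$, then $td\in D(x^*)$ for $t\in[0,1]$. So $R(x^*+td)=o(t^2)$, and (4.2) gives $\operatorname{dist}(x^*+td,S)=o(t)$.

**Assumption 2** *At least one of the following holds.*

(a) *Condition (4.1) holds, and $f,c_1,\dots,c_m$ have Lipschitz continuous third derivatives near each point of $S$.*

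(b) *Condition (4.2) holds, and $G_0,\dots,G_m$ are Lipschitz continuous near each point of $S$.*

In Lemmas 4.1–4.4, Assumption 2 is in force, $x^*\in S$ is fixed, and the chain (2.3) is formed at $x^*$. We begin by showing that the chain determines $S$.

**Lemma 4.1** *We have $0\in E$ and*

$$S=\{x\in x^*+T_s\mid c_i(x)\le0,\ i\notin E\}. \tag{4.3}$$

*Moreover, some $\hat x\in S$ satisfies $c_i(\hat x)<0$ for all $i\notin E$.*

**Proof.** For $i\in E$, the function $q_i(x^*,\cdot)$ vanishes on $T_s$. By (2.5), the other functions $q_i(x^*,\cdot)$ are negative at $tu^{s+1}$ for small $t>0$. Thus $D(x^*)$ contains a nonempty relatively open subset of $T_s$. By (4.1) and Lemma 2.1, the affine hull of $S$ is $x^*+T_s$.

If $c_i$ vanishes identically on $S$, then $i\in A_0$ and $g_i^*\perp T_s$. Since $I_{s+1}=\emptyset$, this forces $i\in E$. In particular, $0\in E$. It also follows that each $c_i$ with $i\notin E$ is negative somewhere on $S$, and averaging such points gives $\hat x$.

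Lemma 2.1 gives the inclusion "$\subseteq$" in (4.3). Suppose that some $y\notin S$ belongs to the right-hand side, and let $\bar x\ne y$ be the last point of $S$ on the segment from $\hat x$ to $y$. Then $c_i(\bar x)<0$ for $i\notin E$, while $q_i(\bar x,\cdot)$ vanishes on $T_s$ for $i\in E$ by Lemma 2.1. So $D(\bar x)$ contains a neighborhood of the origin in $T_s$, and (4.1) gives $K(\bar x)=T_s$. Hence $\bar x$ lies in the relative interior of $S$, contrary to its choice. □

The second estimate below extends to nonquadratic data the type of Hölder error bound proved in [21]. The value of the exponent will not matter.

**Lemma 4.2** *For $x$ near $x^*$ and $\gamma:=4^{-s}$, we have*

$$\operatorname{dist}(x,S)=O\Big(\operatorname{dist}(x-x^*,T_s)+\sum_{i\notin E}[c_i(x)]_+\Big), \tag{4.4}$$

$$\operatorname{dist}(x,S)=O(R(x)^\gamma). \tag{4.5}$$

**Proof.** Let $\theta$ be the quantity in parentheses in (4.4), and let $y$ be the projection of $x$ onto $x^*+T_s$. Then $[c_i(y)]_+=O(\theta)$ for $i\notin E$. By convexity and Lemma 4.1, $(1-t)y+t\hat x\in S$ for some $t=O(\theta)$. This proves (4.4).

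For (4.5), we may assume $0<R(x)\le1$. Let $e:=x-x^*$ and $\alpha_j:=R(x)^{4^{-j}}$. We prove $\operatorname{dist}(e,T_j)=O(\alpha_j)$ by induction, the case $j=0$ being trivial.

For $i\in I_j$, we have $(g_i^*)^Te\le c_i(x)\le\alpha_{j-1}$. By (2.4) and the induction hypothesis, $\sum_{i\in I_j}\lambda_i^j(g_i^*)^Te=O(\alpha_{j-1})$. Together these give $|(g_i^*)^Te|=O(\alpha_{j-1})$. For $t\in(0,1]$, convexity and Taylor's theorem yield

$$t\alpha_{j-1}\ge c_i(x^*+te)=t(g_i^*)^Te+\tfrac12t^2e^TG_i^*e+O(t^3).$$

Taking $t=\alpha_{j-1}^{1/2}$ gives $e^TG_i^*e=O(\alpha_{j-1}^{1/2})$. Hence $e^TW_{I_j}(x^*)e=O(\alpha_{j-1}^{1/2})$, and the same bound holds with $P_{T_{j-1}}e$ in place of $e$. Since $W_{I_j}(x^*)$ vanishes on $T_j$ and is positive definite on $T_{j-1}\cap T_j^\perp$, we obtain $\operatorname{dist}(e,T_j)=O(\alpha_{j-1}^{1/4})=O(\alpha_j)$.

The case $j=s$ and (4.4) prove (4.5). □

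We come to the central estimate. By Lemma 2.2(b), an error of order $\varepsilon$ in one subspace could spoil all later stages. The next lemma shows that this does not happen.

**Lemma 4.3** *If $\rho$ is small enough and (2.8) holds, then $a_s=O(\varepsilon^2)$.*

**Proof.** Suppose first that Assumption 2(a) holds. Fix $j\in\{1,\dots,s\}$ and $i\in I_j$. For $u\in T_j$, the function $y\mapsto u^TG_i(y)u$ is nonnegative by convexity, and it vanishes at $\bar x$ by Lemma 2.1. Its gradient at $\bar x$ is therefore zero. By polarization, the third derivative of $c_i$ satisfies

$$\nabla^3c_i(\bar x)[u,u',\cdot]=0\qquad\forall u,u'\in T_j. \tag{4.6}$$

Let $y:=x+d^j=\bar x+e^j$ be the point used in S3, and let $u\in T_j$ be a unit vector. By Lemma 2.1 and (4.6),

$$\begin{aligned}g_i(y)^Tu&=(g_i^*)^Tu+(e^j)^TG_i(\bar x)u+O(\varepsilon^2)=O(\varepsilon^2),\\ G_i(y)u&=\nabla^3c_i(\bar x)[u,\,e^j-P_{T_j}e^j,\,\cdot]+O(\varepsilon^2)=O(a_j+\varepsilon^2).\end{aligned}$$

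In the notation of the proof of Lemma 2.2, $\|u-Qu\|\le b_{j-1}$, and so $M(y)u=O(a_j+b_{j-1}+\varepsilon^2)$. The eigenvalues of $M(y)$ on its invariant subspace $N(U_{j-1},I_j,y)$ are at least $\kappa$. Therefore

$$\operatorname{dist}(u,U_j)\le\|u-Qu\|+\|M(y)u\|/\kappa=O(a_j+b_{j-1}+\varepsilon^2).$$

Since $b_j<1$, the subspaces $T_j$ and $U_j$ have the same dimension, and $b_j$ is the largest distance from a unit vector of $T_j$ to $U_j$ (or zero if $T_j=\{0\}$). Thus

$$b_j=O(a_j+b_{j-1}+\varepsilon^2).$$

Together with Lemma 2.2(b) and $a_0=b_0=0$, this gives $a_j+b_j=O(\varepsilon^2)$ for all $j$.

Now suppose that Assumption 2(b) holds. Lemma 2.2(b) gives $a_1=O(\varepsilon^2)$, so it suffices to verify the hypothesis of Lemma 2.2(c) for $2\le j\le s$.

We claim that every $u\in T_1$ with $(g_i^*)^Tu\le0$ for all $i\in A_1$ belongs to $T_s$. Consider the curve $x(t):=x^*+tu+Ct^2u^1$ for small $t>0$. By (2.3) and (2.5), $c_i(x(t))=o(t^2)$ for $i\in I_1$. If $C$ is large, then $c_i(x(t))\le0$ for all other $i$. So (4.2) gives $\operatorname{dist}(x(t),S)=o(t)$, and the claim follows from $S\subseteq x^*+T_s$.

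Let $T':=\{u\in T_1\mid(g_i^*)^Tu=0,\ i\in I_2\}$. For $u\in T'$, the claim applies to $u^2$, and also to $u+C'u^2$ when $C'$ is large. Hence $T'\subseteq T_s$, and so $T'=T_2=\dots=T_s$. This gives the hypothesis of Lemma 2.2(c) for every $j\ge2$. □

A sweep whose first stage has $0\in I$ also provides a multiplier estimate $v\in\Re^m$. In that stage, let $w_i:=\lambda_i$ for $i\in I\setminus J$, and let $w_J$ be the multiplier vector of (2.7). Put $v_i:=w_i/w_0$ for $i\in I\setminus\{0\}$, and $v_i:=0$ otherwise.

**Lemma 4.4** *There are constants $\rho\in(0,1)$ and $C\ge1$ such that, under (2.8), Sweep$(x,\tau)$ returns a vector $d$ with*

$$\|d\|\le C\varepsilon,\qquad\operatorname{dist}(x+d,S)\le C\varepsilon^2,\qquad R(x+d)\le C\varepsilon^2. \tag{4.7}$$

*If $V^*\ne\emptyset$, then $v$ is defined and $\operatorname{dist}(v,V^*)\le C\varepsilon^2$.*

**Proof.** By Lemmas 2.2 and 4.1, the procedure reaches S4 with $E$ as the set of used indices, and $0\in E$. Let $u:=P_{U_s}u^{s+1}$. For $i\in A_s$ and small $\rho$, we have $g_i(x)^Tu\le-1$. Since $c_i(\bar x)\le0$, we also have $c_i(x)+g_i(x)^Td^s\le C_1\varepsilon$ for a constant $C_1$. Hence

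$$q_i\big(x,\ d^s+(C_1+1)\varepsilon u\big)\le-\varepsilon+O(\varepsilon^2)\le0.$$

For $i\notin A_0$, the left-hand side is negative by continuity. So the set in S4 is nonempty, and the returned point satisfies $\|d-d^s\|=O(\varepsilon)$. In particular, $\|d\|=O(\varepsilon)$.

Since $d-d^s\in U_s$ and $\bar x-x^*\in T_s$, Lemmas 2.2(a) and 4.3 give

$$\operatorname{dist}(x+d-x^*,T_s)\le a_s+b_s\|d-d^s\|=O(\varepsilon^2).$$

For $i\notin E$, the inequality $q_i(x,d)\le0$ gives $[c_i(x+d)]_+=O(\varepsilon^3)$. Now (4.4) and the local Lipschitz continuity of $R$ prove (4.7).

If $V^*\ne\emptyset$, then $0\in I_1$. By (2.9) with $j=1$, the numbers $\bar w_i/\bar w_0$, $i\in I_1\setminus\{0\}$, completed by zeros, form an element of $V^*$. By (2.13), $\|w-\bar w\|=O(\varepsilon^2)$ in the first stage. This proves the last assertion. □

These lemmas lead to the main result. It shows in particular that the full step is eventually always accepted, so that there is no Maratos effect.

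**Theorem 4.1** *Let Assumptions 1 and 2 hold, and let $\{x^k\}$ be generated by the staged SQCQP method from any starting point. Suppose that $\{x^k\}$ is bounded, as is the case when $S$ is bounded or $V^*\ne\emptyset$. Then Step 2 is executed only finitely often, and $\{x^k\}$ converges to a point $x^*\in S$ with*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2).$$

*If $V^*\ne\emptyset$, then the multiplier estimates $v^k$ are defined for all large $k$, and $\operatorname{dist}(v^k,V^*)=O(\|x^k-x^*\|^2)$.*

**Proof.** Suppose that Step 2 is executed infinitely often. By Lemma 3.2(a), there is a subsequence along which $z^\ell$ tends to some $x^*\in S$ and $R(z^\ell)=O(\ell^{-1/2})$. By (4.5), along this subsequence,

$$\operatorname{dist}(z^\ell,S)=O(\ell^{-\gamma/2})=o(\delta_\ell^2).$$

Take $\rho$ and $C$ from Lemma 4.4, and fix $\ell$ such that

$$\delta_\ell\le\rho/4,\qquad\|z^\ell-x^*\|\le\rho/2,\qquad\operatorname{dist}(z^\ell,S)\le\delta_\ell^2/C.$$

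Write $\varepsilon_k:=\operatorname{dist}(x^k,S)$. Starting at the iteration with $x^k=z^\ell$ and $\tau^k=\delta_\ell$, we show by induction that $\varepsilon_k\le(\tau^k)^2/C$ and that every sweep is accepted.

The inequality holds initially. Suppose that it holds at iteration $k$ and that all sweeps since $z^\ell$ have been accepted. Let $\bar x$ be the projection of $x^k$ onto $S$. Then

$$\|\bar x-x^*\|\le\|x^k-x^*\|\le\rho/2+\tfrac43\delta_\ell^2\le\rho,\qquad\varepsilon_k\le\rho\tau^k,$$

so (2.8) holds. By (4.7), the sweep returns $d$ with $\|d\|\le(\tau^k)^2$ and $R(x^k+d)\le\tau^k$, and it is therefore accepted. Moreover, $\varepsilon_{k+1}\le(\tau^k)^4/C\le(\tau^{k+1})^2/C$. This completes the induction. Thus Step 2 is never executed again, a contradiction.

Lemma 3.3 now shows that $\{x^k\}$ converges to a solution, which we again call $x^*$, and that $\varepsilon_k\le\frac43(\tau^k)^2$ for large $k$, where $\tau^k\to0$. Hence Lemma 4.4, taken at this $x^*$ with $\bar x$ the projection of $x^k$ onto $S$, applies for all large $k$. It gives $\|x^{k+1}-x^k\|\le C\varepsilon_k$ and $\varepsilon_{k+1}\le C\varepsilon_k^2\le\varepsilon_k/2$. Consequently,

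$$\|x^{k+1}-x^*\|\le C\sum_{h\ge k+1}\varepsilon_h\le2C\varepsilon_{k+1}\le2C^2\|x^k-x^*\|^2.$$

The bound on $v^k$ also follows from Lemma 4.4. □

Theorem 4.1 covers the hypotheses of [11, Theorem 4.1]. There the Slater condition holds, and the Lagrangian associated with some $v\in V^*$ is strongly convex near $x^*$. Hence, for some $\mu>0$ and all $x$ near $x^*$,

$$\mu\|x-x^*\|^2\le f(x)-f^*+\sum_{i=1}^mv_ic_i(x)\le\Big(1+\sum_{i=1}^mv_i\Big)R(x),$$

so Assumption 2(b) holds. Assumption 2(b) also covers the convex programs in the setting of [2], where order $3/2$ was obtained.

If $x^*$ is merely feasible and $D(x^*)=\{0\}$, then $x^*$ is the unique solution. Indeed, the first lines of the proof of Lemma 4.1 give $T_s=\{0\}$, and Lemma 2.1 gives $L=\{x^*\}$. Conversely, if $D(x^*)\ne\{0\}$, then $x^*$ is not the unique solution of the convex program obtained by replacing the data by their second-order Taylor polynomials at $x^*$. Thus $D(x^*)=\{0\}$ is the weakest condition on the values, gradients and Hessians at $x^*$ that guarantees that $x^*$ is the unique solution.

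**Example 4.1** For $n\ge2$, consider

$$\begin{array}{ll}\text{minimize}&x_n^2+x_{n-1}+h_0(x)\\ \text{subject to}&x_1^2+h_1(x)\le0,\qquad x_i^2+x_{i-1}+h_i(x)\le0,\quad i=2,\dots,n-1,\end{array}$$

where the $h_i$ are convex $C^4$ functions that vanish at the origin together with their first two derivatives. Here $D(0)=\{0\}$, so the method converges Q-quadratically from every starting point. No multiplier exists, because $\nabla f(0)$ is not in the span of the constraint gradients. If all $h_i=0$, the point with $x_i=-t^{2^{n-i}}$ is at distance at least $t$ from the solution, yet $R(x)=t^{2^n}$.

**Example 4.2** This example explains the second evaluation in S3. Minimize $x_2+x_3^2$ subject to

$$c(x):=\frac{(x_1+x_2)^2}{2(1-x_3)}+\frac{(x_1-x_2)^2}{2(1+x_3)}\le0.$$

The function $c$ is smooth and convex for $|x_3|<1$, and only its values near the origin matter here. The origin is the solution, and $D(0)=\{0\}$.

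At the point $(t,0,0)$, with $t>0$ small, the second-order Taylor polynomial of $c$ is $x_1^2+(x_2+tx_3)^2$. The program with this polynomial in place of $c$ also satisfies (4.1), and its unique solution is $(0,-t^2/2,t/2)$. So the ordinary step (2.2) turns an error of $t$ into an error of at least $t/2$.

More generally, the two programs have the same values, gradients and Hessians at $(t,0,0)$, and both solutions lie within $2t$ of this point. Any rule based on this information alone must miss one of the two solutions by at least $t/4$.

## 5 Conclusion

We have described an SQCQP method that splits a degenerate convex program into a chain of regular subproblems. Under Assumptions 1 and 2, its iterates converge Q-quadratically whenever they are bounded, and boundedness is automatic if the solution set is bounded or a multiplier exists. For data with locally Lipschitz third derivatives, condition (4.1) replaces both the constraint qualification and the second-order assumption of [11].

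The result is asymptotic and assumes that the subproblems are solved exactly. It gives no bound on the number of safeguard steps, and a practical choice of the thresholds would require numerical study. We also leave open whether some method attains a quadratic rate under (4.1) when the Hessians are only Lipschitz continuous.
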